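\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{thm}{Theorem}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}

\title{A short proof that local search in unconstrained quadratic
binary optimization takes exponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a binary quadratic function that has an exponentially long
induced path of the hypercube as a sublevel set. This gives a short proof that
all descending local search methods for such functions have exponential
worst-case running time.
\end{abstract}

\section{Introduction}
This note concerns local search for the problem
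\begin{equation}\label{eq:problem}
\min_{\vx\in\{0,1\}^n} f(\vx),\qquad f(\vx)=\tfrac12\vx^\T\vQ\vx+\vb^\T\vx,
\end{equation}
in which the symmetric matrix $\vQ$ and the vector $\vb$ have integer entries.
Up to an additive constant, which does not affect the search, every quadratic
polynomial with integer coefficients has this form. Two distinct binary vectors
are \emph{$k$-flip neighbors} if they differ in at most $k$ components. A
\emph{$k$-flip local search method} repeatedly replaces the current vector by a
neighbor with a smaller value of $f$, chosen by any rule, and stops at a
\emph{local minimum}, where there is no such neighbor.

Sch\"affer and Yannakakis \cite{SY} showed, through reductions within the class
PLS, that there are instances and starting points for which all $1$-flip
methods need exponentially many steps. Papp \cite{Papp} gave an elementary
proof with explicit instances. For $n=1,5,9,\dots$, he constructed a function
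of size polynomial in $n$ on which every $1$-flip method started at
$\zero=(0,\dots,0)$ stops at $\one=(1,\dots,1)$ after $\Theta(2^{n/4})$ steps,
and he extended this to every fixed $k$. His induction follows the search
through eight stages, using a table of $25$ partial derivatives.

Later work has concentrated on sparse instances. Monien and Tscheuschner
\cite{MT} found maximum cut instances of degree four on which all $1$-flip
methods are exponential. Michel and Scott \cite{MS} found much simpler ones, in
which eight new vertices triple the number of steps; one case analysis shows
that the intended flips are improving, and a second shows that no others are.
There are also examples of pathwidth three with cubic terms \cite{KV}, and
examples on a path with five-valued variables \cite{HHH}.

The proofs in \cite{Papp,MS,KV,HHH} determine, variable by variable, which
flips are improving at each stage of the search. Our aim is to prove Papp's
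result without doing so. We use a different family of functions, for which the
vectors that are no worse than the starting point form an induced path in the
hypercube, so that the search has nowhere else to go. Finding this path only
requires listing the monotone binary words of length four. The dimensions, the
starting point and the end point are those of \cite{Papp}. The number of steps
rises to $\Theta(3^{n/4})$, and the coefficients have $O(n)$ bits instead of
$O(n\log n)$. Like Papp's instances, ours are not sparse.

Long induced paths have been used before to slow down local search on functions
of unrestricted degree \cite{HGD,Kaz}, and Gopalan et al.\ \cite{GKMP} realized
one as the solution set of a 3-CNF formula. The way we triple the length, by
taking alternating sums along a chain of variables that flip one after another,
is adapted from Michel and Scott \cite{MS}. The penalty $t(t-1)$ is the standard
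one behind the triangle and hypermetric inequalities \cite{DL}. Section~2
treats the $1$-flip neighborhood, and Section~3 passes to general $k$ by Papp's
device of copying the variables. No result from the literature is used in the
proofs.

\section{A construction for the 1-flip neighborhood}

For $m=0,1,2,\dots$ we define a quadratic polynomial $f_m$ and two affine
functions $p_m,q_m$ of $n=4m+1$ variables, beginning with
\[ f_0=1-x_1,\qquad p_0=1,\qquad q_0=x_1. \]
To pass from $m$ to $m+1$, append four variables $\vy=(y_1,y_2,y_3,y_4)$ to
$\vx$. Write $p=p_m(\vx)$, $q=q_m(\vx)$, $y_0=p$ and $\phi(t)=t(t-1)$, and let
\begin{gather}
f_{m+1}(\vx,\vy)=5f_m(\vx)+\sum_{i=1}^4(y_i-p)^2
   +5^{m+1}\sum_{i=1}^4\phi(y_{i-1}-y_i+q),\label{eq:f}\\
p_{m+1}(\vx,\vy)=p-y_2+y_4,\qquad q_{m+1}(\vx,\vy)=y_1-y_3+q.\label{eq:pq}
\end{gather}
We call the last term of \eqref{eq:f} the \emph{penalty}. The function $\phi$
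vanishes at $0$ and $1$ and is at least $2$ at every other integer. In
particular, each $f_m$ takes nonnegative integer values on binary vectors.

For instance, on binary vectors
\[ f_1=9+5x_1-x_2+9(x_3+x_4+x_5)-10(x_2x_3+x_3x_4+x_4x_5+x_5x_1). \]
The vectors with $f_1<10$ are $00000$, $01000$, $01100$, $01110$, $01111$,
$11111$. They form a path, along which $f_1$ takes the values $9,8,7,6,5,0$. We
show that every $f_m$ behaves in this way.

\begin{thm}\label{thm:1}
The polynomial $f_m$ has $n=4m+1$ variables and integer coefficients of $O(n)$
bits. Started at $\zero$, every $1$-flip local search method for $f_m$ makes
exactly $2\cdot3^m-1$ steps and stops at the local minimum $\one$.
\end{thm}

\begin{proof}
The coefficients of $p_m$ and $q_m$ lie in $\{0,\pm1\}$. Unrolling \eqref{eq:f}
therefore writes $f_m$ as a sum of $8m+1$ polynomials with bounded integer
coefficients, each multiplied by at most $5^m$. This gives the bound on the
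coefficients.

Let
\[ P_m=\{\vx\in\{0,1\}^{4m+1} : f_m(\vx)<2\cdot5^m\}, \]
and call the pair $(p_m(\vx),q_m(\vx))$ the \emph{label} of $\vx$. We prove by
induction that $P_m$ has $2\cdot3^m$ elements, which can be listed, from
$\zero$ to $\one$, so that
\begin{enumerate}
\item[(i)] two elements are $1$-flip neighbors if and only if they are
consecutive;
\item[(ii)] $f_m$ strictly decreases along the list;
\item[(iii)] the labels repeat the cycle $10,11,01,00$, starting with $10$ and
ending with $11$.
\end{enumerate}
This implies the theorem: a descent from $\zero$ cannot leave $P_m$, so by (i)
and (ii) it runs through the whole list and stops at $\one$.

For $m=0$ the list is $0,1$. Assume the claim for $m$. The three terms of
\eqref{eq:f} are nonnegative, and a nonzero penalty is at least
$2\cdot5^{m+1}$. So if $(\vx,\vy)\in P_{m+1}$, then $\vx\in P_m$ and the
penalty is zero. Conversely, these two conditions give
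$f_{m+1}(\vx,\vy)\le5(2\cdot5^m-1)+4<2\cdot5^{m+1}$, since $p,q\in\{0,1\}$ on
$P_m$. For $\vx\in P_m$, the penalty is zero exactly when
\[ q=0\ \text{ and }\ p\ge y_1\ge y_2\ge y_3\ge y_4,
\qquad\text{or}\qquad
   q=1\ \text{ and }\ p\le y_1\le y_2\le y_3\le y_4. \]
Thus $P_{m+1}$ consists of the pairs $(\vx,\vy)$ with $\vx\in P_m$ and $\vy$ in
the row of Table~\ref{tbl:1} given by the label of $\vx$.

\begin{table}[ht]
\centering
\begin{tabular}{cll}
\toprule
Label of $\vx$ & Vectors $\vy$ with zero penalty & Labels of $(\vx,\vy)$\\
\midrule
$10$ & $0000,\ 1000,\ 1100,\ 1110,\ 1111$ & $10,\ 11,\ 01,\ 00,\ 10$\\
$11$ & $1111$                             & $11$\\
$01$ & $1111,\ 0111,\ 0011,\ 0001,\ 0000$ & $01,\ 00,\ 10,\ 11,\ 01$\\
$00$ & $0000$                             & $00$\\
\bottomrule
\end{tabular}
\caption{The extensions of $\vx\in P_m$ to $P_{m+1}$. The last column is
computed from \eqref{eq:pq}.}\label{tbl:1}
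\end{table}

List these pairs in the order of $\vx$, and for each $\vx$ in the order of its
row. By (iii) the rows are used cyclically, starting with the first and ending
with the second. So the new list runs from $\zero$ to $\one$, and it is three
times as long as the old one. It inherits the three properties:
\begin{enumerate}
\item[(i)] Pairs with the same $\vx$ are neighbors exactly when they are
consecutive in their row. Pairs with different $\vx$ are neighbors exactly when
their $\vx$-parts are consecutive in $P_m$ and their $\vy$-parts are equal. Two
cyclically consecutive rows share just one vector $\vy$, which ends the earlier
row and begins the later one. So in this case, too, the neighbors are exactly
the consecutive pairs.
\item[(ii)] The penalty is zero throughout. Along a row of length five, the
middle term of \eqref{eq:f} takes the values $4,3,2,1,0$. When $\vx$ advances,
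the first term falls by at least $5$ and the middle term rises by at most $4$.
\item[(iii)] Read row by row, the last column of the table is the cycle
$10,11,01,00$ three times over, and its second row is $11$.\qedhere
\end{enumerate}
\end{proof}

\section{Extending the construction to the $k$-flip neighborhood}

As in \cite{Papp}, take $k$ blocks of variables
$\vx^1,\dots,\vx^k\in\{0,1\}^{4m+1}$ and charge for any disagreement between
them:
\[ g_m^{(k)}(\vx^1,\dots,\vx^k)
   =f_m(\vx^1)+2\cdot5^m\sum_{i=2}^k\|\vx^i-\vx^1\|^2. \]
Since $f_m\ge0$, the vectors with $g_m^{(k)}<2\cdot5^m$ are exactly the vectors
$(\vx,\dots,\vx)$ with $\vx\in P_m$, and there $g_m^{(k)}$ equals $f_m(\vx)$.
Repetition multiplies Hamming distances by $k$, so two such vectors are
$k$-flip neighbors if and only if the underlying elements of $P_m$ are $1$-flip
neighbors. Theorem~\ref{thm:1} therefore gives the general result.

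\begin{thm}\label{thm:2}
For every $k\ge1$, the quadratic polynomial $g_m^{(k)}$ has $k(4m+1)$ variables
and size polynomial in $k$ and $m$. Started at $\zero$, every $k$-flip local
search method for $g_m^{(k)}$ makes exactly $2\cdot3^m-1$ steps and stops at
the local minimum $\one$.
\end{thm}

\begin{thebibliography}{10}

\bibitem{DL}
M.~M. Deza and M.~Laurent, \emph{Geometry of Cuts and Metrics}, Springer,
Berlin, 1997.

\bibitem{GKMP}
P.~Gopalan, P.~G. Kolaitis, E.~Maneva, and C.~H. Papadimitriou, \emph{The
connectivity of Boolean satisfiability: computational and structural
dichotomies}, SIAM J. Comput., 38 (2009), pp.~2330--2355; arXiv:cs/0609072.

\bibitem{HHH}
S.~Heimann, H.~P. Hoang, and S.~Hougardy, \emph{Exponential local search in
bounded-occurrence MAX-CSP}, arXiv:2610.16898, 2026.

\bibitem{HGD}
J.~Horn, D.~E. Goldberg, and K.~Deb, \emph{Long path problems}, in Parallel
Problem Solving from Nature (PPSN III), Lecture Notes in Comput. Sci. 866,
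Springer, 1994, pp.~149--158.

\bibitem{Kaz}
A.~Kaznatcheev, \emph{Local search for valued constraint satisfaction
parameterized by treedepth}, arXiv:2405.12410, 2024.

\bibitem{KV}
A.~Kaznatcheev and W.~Volgering, \emph{All ascents exponential from valued
constraint graphs of pathwidth three}, arXiv:2601.16156, 2026.

\bibitem{MS}
L.~Michel and A.~Scott, \emph{Superpolynomial smoothed complexity of 3-FLIP in
Local Max-Cut}, arXiv:2310.19594, version of September 2024.

\bibitem{MT}
B.~Monien and T.~Tscheuschner, \emph{On the power of nodes of degree four in
the local max-cut problem}, in Algorithms and Complexity (CIAC 2010), Springer,
2010, pp.~264--275.

\bibitem{Papp}
D.~Papp, \emph{On the complexity of local search in unconstrained quadratic
binary optimization}, arXiv:math/0701184.

\bibitem{SY}
A.~A. Sch\"affer and M.~Yannakakis, \emph{Simple local search problems that are
hard to solve}, SIAM J. Comput., 20 (1991), pp.~56--87.

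\end{thebibliography}

\end{document}
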